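# The Fastest Converging Product of a Set of Stochastic Matrices: Rates and Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeating an SIA product of a set of stochastic matrices drives a consensus system to agreement. Earlier work asked how short such a product can be. We ask how fast it can be. For finite sets of $n\times n$ stochastic matrices that have an SIA product, and whose positive entries are at least $\alpha\le 1/2$, we show that the worst-case relaxation time under optimal switching lies between $(n-1)(\alpha^{1-n}-1)$ and $n^{14}\alpha^{1-n}$. For fixed $n$ and $\alpha\to0$, it is asymptotic to $(n-1)\alpha^{1-n}$. The classical positive-column argument gives only a quadratic exponent, even under the Černý conjecture.

The optimal exponent is attained, up to a factor depending only on $n$, by a product of length at most $n^4$. In contrast, for some pairs of matrices, all shortest SIA, Sarymsakov, scrambling and positive-column products have relaxation time at least $\alpha^{-n^2/4+O(n)}$.

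## 1 Introduction

A stochastic matrix is *SIA* if its powers tend to a matrix with identical rows, and a finite set $\mathcal S$ of stochastic matrices is an *SIA set* if one of its products is SIA. These are the sets for which the consensus system
$$x(t+1)=P(t)x(t),\qquad P(t)\in\mathcal S,$$
can be steered to agreement by choosing the switching sequence [4].

Chevalier, Gusev, Hendrickx and Jungers [3] studied the length of the shortest SIA product, along with the shortest Sarymsakov, scrambling and positive-column products. One of their motivations is speed: repeating a product of length $\ell$ with second eigenvalue $\lambda_2$ contracts disagreement by $|\lambda_2|^{1/\ell}$ per step. Their indices depend only on zero patterns, whereas $\lambda_2$ depends on the entries. This suggests the following question.

> *If all positive entries of an SIA set are at least $\alpha$, how fast does its fastest product converge? Is a shortest product a good choice?*

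We measure speed by the *relaxation time*, the asymptotic number of steps needed to divide the disagreement by $e$. The classical estimate repeats a positive-column product of length $L$ and gives $L\alpha^{-L}$; see the proof of [4, Proposition 1]. One can take $L\le(n^3-n)/6$ [4, Theorem 4], and the Černý conjecture would give $L\le(n-1)^2$. Merging states two at a time also gives a quadratic exponent (Subsection 2.2).

Linear exponents are known when the diagonals are positive. In that case $L\le n-1$ [4, Section V]. If the zero patterns are also symmetric, Chazelle [2, Theorem 2.5] bounds every positive entry of every product below by $\alpha^{n-1}$. We know of no subquadratic exponent for general SIA sets.

**Our contribution.** We show that the optimal exponent is $n-1$. For $n\ge2$ and $\alpha\le1/2$, the worst-case relaxation time is $\alpha^{1-n}$ up to a factor polynomial in $n$ (Theorem 1). For fixed $n$ and $\alpha\to0$, the leading constant is exactly $n-1$ (Theorem 4).

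Minimizing the length can be very costly. In each of the four classes of [3], the shortest products may all have a quadratic exponent, even when another product reaches consensus in finite time (Theorem 2).

Nevertheless, some product of length at most $n^4$ has spectral gap at least $c_n\alpha^{n-1}$, and for rational entries it can be found in polynomial time (Theorem 3). Our constant $c_n>0$ is very small, so this last result is informative only for small $\alpha$.

The proof of Theorem 1 applies the quadratic comparison function of Touri and Nedić [9] to a purpose-built random switching rule. Their convergence theorem assumes a form of aperiodicity and stationary weights bounded away from zero, and neither is needed here. The proof of Theorem 3 combines the classical permutation group on a minimal image of an automaton with path weights in the style of Freidlin and Wentzell [5].

**Paper organization.** Section 2 defines the relaxation time and gives two reductions. Section 3 proves the general bounds. Section 4 compares length and speed. Section 5 determines the leading constant.

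## 2 The Relaxation Time of an SIA Set

### 2.1 Definitions

Throughout, $n\ge2$ and $0<\alpha\le1/2$. An *$\alpha$-set* is a finite set of $n\times n$ stochastic matrices whose positive entries are at least $\alpha$.

A word $w=A_1\cdots A_\ell$ over $\mathcal S$ has length $|w|=\ell$ and also denotes the corresponding product, with entries $w(i,j)$. A *transition* is a triple $(i,A,j)$ with $A(i,j)>0$. A *walker* reading $w$ is the Markov chain whose $k$th step follows $A_k$.

Write $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$. The coefficient of ergodicity
$$\tau(P)=\tfrac12\max_{i,i'}\sum_j|P(i,j)-P(i',j)|$$
is submultiplicative. The second largest eigenvalue modulus of $P$ is $\lambda(P)=\lim_k\tau(P^k)^{1/k}\le\tau(P)$; see [8].

**Definition 1 (Relaxation time).** For nonempty words $w$, put
$$\operatorname{rel}(w)=\frac{|w|}{\ln(1/\lambda(w))}\in[0,\infty],\qquad \operatorname{rel}(\mathcal S)=\inf_w\operatorname{rel}(w).$$
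Let $\operatorname{rel}(n,\alpha)$ be the supremum of $\operatorname{rel}(\mathcal S)$ over all SIA $\alpha$-sets of size $n\times n$.

Every word satisfies $\tau(w)\ge e^{-|w|/\operatorname{rel}(\mathcal S)}$, so nonperiodic switching cannot do better. Also, $\operatorname{rel}(w)\le|w|/(1-\lambda(w))$.

An SIA set has a positive-column product [3, Proposition 2]. Hence the graph of all its transitions has a unique closed strongly connected class $K$, which is reachable from every state. The restriction $\mathcal S_K$ is again an SIA set. We call $\mathcal S$ *irreducible* if $K$ contains all states, and we put $\operatorname{rel}(\mathcal S_K)=0$ if $|K|=1$.

### 2.2 Transient States and Pairs of States

**Lemma 1.** *Let each $A\in\mathcal S$ act on a finite nonempty set $X$ by a substochastic matrix $M_A$, and extend this action to words. Suppose that for each $x\in X$, row $x$ of some $M_{w_x}$ has sum at most $1-q_x<1$. Put $T=\sum_x|w_x|/q_x$. Then there are arbitrarily long words $w$ for which the entries of $M_w$ sum to at most $|X|e^{-|w|/T}$.*

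*Proof.* Start from the empty word. Given $w$, let $\mu$ be the vector of column sums of $M_w$. Some $x$ satisfies $\mu_x\ge\|\mu\|_1|w_x|/(q_xT)$. Appending $w_x$ multiplies $\|\mu\|_1$ by at most $1-|w_x|/T\le e^{-|w_x|/T}$. Repeat this step. ∎

For $i\ne j$, let $t(i,j)=\inf_w|w|/q_w$, where $q_w$ is the probability that independent walkers from $i$ and $j$ meet while reading $w$.

**Corollary 1.** *Every SIA $\alpha$-set satisfies*
$$\operatorname{rel}(\mathcal S)\le\operatorname{rel}(\mathcal S_K)+\sum_{d=1}^{n-|K|}d\alpha^{-d},\tag{1}$$
$$\operatorname{rel}(\mathcal S)\le\sum_{i<j}t(i,j).\tag{2}$$

*Proof.* For (1), assume $|K|<n$ and let $T$ be the displayed sum. The $d$th closest state outside $K$ is at distance at most $d$ from $K$. By Lemma 1, there are arbitrarily long words $v$ whose diagonal block outside $K$ has row sums at most $ne^{-|v|/T}$.

Given $R>\operatorname{rel}(\mathcal S_K)$, choose $u$ such that $\tau(u^k|_K)\le e^{-k|u|/R}$ for large $k$. Take $k=\lceil R|v|/(T|u|)\rceil$. By block triangularity, $\lambda(u^kv)\le ne^{-|v|/T}$. Letting $|v|\to\infty$ gives $\operatorname{rel}(\mathcal S)\le R+T$.

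For (2), apply Lemma 1 to two independent walkers, killed when they meet. By the coupling inequality, $\tau(w)$ is at most their largest survival probability. ∎

Any two walkers can meet within $\binom n2$ steps, so (2) alone gives the exponent $n(n-1)$.

## 3 Bounds on the Relaxation Time

**Theorem 1.** *For all $n\ge2$ and $0<\alpha\le1/2$,*
$$(n-1)(\alpha^{1-n}-1)\ \le\ \operatorname{rel}(n,\alpha)\ \le\ n^{14}\alpha^{1-n}.$$

### 3.1 Upper Bound

Assume first that $\mathcal S$ is irreducible. By [4, Theorem 4], it has a positive-column product $W=A_1\cdots A_L$ with $L\le(n^3-n)/6$. Put $W_k=A_k\cdots A_L$ and $W_{L+1}=\mathrm{Id}$.

The classical argument pays a factor $\alpha$ for every letter of $W$. We instead test the transitions of $W$ one at a time, using the variance
$$V_s(P,x)=\sum_jP(s,j)\,|x_j-(Px)_s|^2=\sum_{j<j'}P(s,j)P(s,j')\,|x_j-x_{j'}|^2 .$$

**Lemma 2.** *For each state $s$ there are words $u_{s,1},\dots,u_{s,n}$ of length at most $n-1$ such that, for every $x\in\mathbb R^n$,*
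$$\sum_{i=1}^n\sum_{k=1}^{L+1}V_s(u_{s,i}W_k,x)\ \ge\ \frac{\alpha^{n-1}}{4nL}\operatorname{osc}(Wx)^2 .$$

*Proof.* Let $u_{s,i}$ label a shortest path from $s$ to $i$, chosen to have the largest probability among such paths.

*Case 1: $u_{s,i}(s,i)\ge\alpha^{n-2}/n$ for all $i$.* For $k\le L$, let
$$\delta_k=\max\{|(W_kx)_i-(W_{k+1}x)_j| : A_k(i,j)>0\}.$$
Let $j_0$ be a positive column of $W$. Summing along a path labelled $W$ from $i$ to $j_0$ gives $|(Wx)_i-x_{j_0}|\le\sum_k\delta_k$ for every $i$. Therefore $\operatorname{osc}(Wx)^2\le4L\sum_k\delta_k^2$.

The law of total variance reads
$$V_s(PP',x)=V_s(P,P'x)+\sum_iP(s,i)V_i(P',x).$$
Applying it twice, with $i$ attaining $\delta_k$, gives
$$V_s(u_{s,i}W_k,x)\ge u_{s,i}(s,i)\,V_i(A_k,W_{k+1}x)\ge\alpha^{n-1}\delta_k^2/n .$$
Summing over $k$ proves the claim.

*Case 2: otherwise.* Some state is then at distance $n-1$ from $s$, so exactly one state $s'$ is at distance $1$. Moreover $A(s,s')<1/n$ for all $A\in\mathcal S$, or Case 1 would hold. Thus $A(s,s)\ge1-1/n$ for all $A$, and $u_{s,i}(s,s)\ge1/n$ for all $i$.

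Choose $i$ with $|x_i-x_s|\ge\operatorname{osc}(x)/2$. The term with $k=L+1$ is at least $\alpha^{n-1}\operatorname{osc}(x)^2/(4n)$. This suffices because $\operatorname{osc}(x)\ge\operatorname{osc}(Wx)$. ∎

*Proof of the upper bound in Theorem 1.* Let $Y=u_{s,i}W_k$, where $(s,i,k)$ is uniform among its $n^2(L+1)$ values. Let $\pi$ be a stationary distribution of the matrix $\mathbb EY$, and put $F(x)=\sum_i\pi_ix_i^2$. Some $s$ has $\pi_s\ge1/n$. Lemma 2 for this $s$ gives
$$F(x)-\mathbb EF(Yx)=\mathbb E\sum_r\pi_rV_r(Y,x)\ge\frac{\alpha^{n-1}\operatorname{osc}(Wx)^2}{4n^4L(L+1)}.\tag{3}$$

Let $X_t=Y_t\cdots Y_1$ be a product of independent copies of $Y$. Apply (3) to $x=X_te_j$, where $e_j$ is a basis vector, and sum over $t\ge0$ and $j$. In expectation, the left sides telescope to at most $\sum_jF(e_j)=1$. Since $\tau(P)^2\le\frac n4\sum_j\operatorname{osc}(Pe_j)^2$, we obtain
$$\sum_{t\ge0}\mathbb E\,\tau(WX_t)^2\le M:=n^5L(L+1)\alpha^{1-n}.$$

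Hence, for some $t\le8M$, some realization $w$ of $WX_t$ satisfies $\tau(w)^2\le1/8<e^{-2}$. Consequently
$$\operatorname{rel}(w)\le|w|\le L+8M(L+n-1)\le8M(L+n)\le\tfrac13n^{14}\alpha^{1-n},$$
where we used $L\le n^3/6$ and $L+n\le n^3/2$.

For a reducible set, apply this bound to $\mathcal S_K$ and use (1). ∎

### 3.2 Lower Bound

We use a probabilistic version of Moore's combination lock [7]. The states are $0,\dots,n-1$, and $n-1$ is absorbing. There are two matrices, $A$ and $B$. Put $u=AB^{n-2}$. From a state $i<n-1$, the $(i+1)$st letter of $u$ leads to $i+1$ with probability $\alpha$, and to $0$ otherwise. The other matrix leads to $0$. The last column of $Au$ is positive, so this is an SIA $\alpha$-set.

Realize a walker from $0$ by tossing, at each step, an independent coin with success probability $\alpha$. The walker is absorbed only if all $n-1$ coins succeed during some occurrence of $u$. Occurrences of $u$ cannot overlap, so every word $w$ satisfies
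$$\tau(w)\ge(1-\alpha^{n-1})^{|w|/(n-1)}.$$
Applying this to the powers of $w$ gives
$$\operatorname{rel}(w)\ge\frac{n-1}{-\ln(1-\alpha^{n-1})}\ge(n-1)(\alpha^{1-n}-1).$$
This completes the proof of Theorem 1. ∎

## 4 Length versus Speed

### 4.1 The Shortest Products Can Be Slow

We recall from [3] that positive-column matrices are scrambling and that scrambling matrices are Sarymsakov. We need only one further property of these classes: if two rows of a Sarymsakov matrix each have a single positive entry, these entries lie in the same column.

**Theorem 2.** *For every odd $n\ge7$ and $0<\alpha\le1/2$, there is an $\alpha$-set of two matrices with the following properties. It has a rank-one product of length $(n^2-1)/4$. Each of its shortest SIA, Sarymsakov, scrambling and positive-column products $w$ satisfies*
$$\operatorname{rel}(w)\ge\alpha^{-(n-1)(n-5)/4}-1 .$$

*Proof.* Let $n=2m-1$ and take the states $\mathbb Z_m\cup\{y_1,\dots,y_{m-1}\}$.

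- On $\mathbb Z_m$ we use the Černý automaton: $A$ adds $1$, while $B$ sends $0$ to $1$ and fixes the rest.
- The matrix $B$ sends $y_k$ to $y_{k+1}$ for $k<m-1$, and sends $y_{m-1}$ to $1$.
- The matrix $A$ fixes $y_1$. It keeps every other $y_k$ in place with probability $\alpha$, and otherwise sends it to $y_1$.

A *reset word* maps $\mathbb Z_m$ to a single state. The shortest ones have length $(m-1)^2$ [1]. Every reset word contains at least $(m-1)(m-2)$ letters $A$ and at least $m-1$ letters $B$ [6, Proposition 4]. The product of $B^{m-1}$ and a shortest reset word has rank one and length $m(m-1)=(n^2-1)/4$.

*Claim: in the powers of any of the shortest products, any $m-1$ successive letters $B$ enclose at least $D=(m-1)(m-3)$ letters $A$.*

A shortest reset word has exactly $m-1$ letters $B$, and each must shrink the image of $\mathbb Z_m$. So this image contains $1$ after each $B$. A walker from any $y_k$ can enter $1$ at one of these times, and hence the word has a positive column. Conversely, every Sarymsakov product is a reset word.

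The shortest Sarymsakov, scrambling and positive-column products are therefore exactly the shortest reset words. These begin and end with $B$ and contain no factor $A^m$. In their powers, $m-1$ successive letters $B$ enclose all the letters $A$ of a period except for at most one run. This leaves at least $(m-1)(m-2)-(m-1)=D$.

The product $A^{m-1}B$ is SIA. Let $w$ be any SIA product with $|w|\le m$. It contains both letters, so it has a cyclic shift beginning with $A$, which is also SIA. The $(m-1)$st power of this shift is a reset word [3, Proposition 4], and remains one when its first letter is deleted. So $w$ contains more than $m-2$ letters $A$. Thus $w$ is a cyclic shift of $A^{m-1}B$, and the claim follows.

Now toss an independent coin with success probability $\alpha$ at each letter $A$. A walker from $y_1$ reaches $\mathbb Z_m$ only if all the coins enclosed by some $m-1$ successive letters $B$ succeed. In $w^k$ there are at most $k|w|$ such events. Each is increasing and has probability at most $\alpha^D$. By Harris's inequality, the probability that none occurs is at least $(1-\alpha^D)^{k|w|}$. This also bounds $\tau(w^k)$ from below, so $\operatorname{rel}(w)\ge\alpha^{-D}-1$. ∎

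### 4.2 A Fast Product of Polynomial Length

The product constructed in Subsection 3.1 may be exponentially long. We now show that the optimal exponent does not require this.

**Theorem 3.** *For each $n\ge2$ there is $c_n>0$ such that, for all $0<\alpha\le1/2$, every SIA $\alpha$-set has a product $P$ of length at most $n^4$ with*
$$\lambda(P)\le1-c_n\alpha^{n-1}.$$
*For rational entries, $P$ can be found in polynomial time.*

Until the proof of Theorem 3, assume that $\mathcal S$ is an irreducible SIA $\alpha$-set.

For each state $i$ and matrix $A$, fix a column $i\cdot A$ containing a largest entry of row $i$. Extend this deterministic action to words. The transitions $(i,A,i\cdot A)$ are *dominant* and have weight $1$. Every other transition $(i,A,j)$ is *minor* and has weight $A(i,j)$.

The weight of a path is the product of the weights of its transitions. Let $\omega_w(i,j)$ be the largest weight of a path labelled $w$ from $i$ to $j$, or $0$ if there is none. Dominant entries are at least $1/n$, so
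$$n^{-|w|}\omega_w(i,j)\le w(i,j)\le n^{|w|}\omega_w(i,j).\tag{4}$$

Define
$$\kappa(p,q)=\max_w\ \omega_w(p,q\cdot w).$$
This is a heaviest-path problem from $(p,q)$ to the diagonal in the graph of ordered pairs. The maximum is therefore attained with $|w|\le n(n-1)$. Also, $\kappa(p\cdot u,q\cdot u)\le\kappa(p,q)$ for every word $u$.

Starting from the set of all states, repeatedly apply a shortest word whose dominant action merges two of the remaining states. This yields a word $z$, of length at most $(n-1)\binom n2$, whose image $I$ contains no two states that this action can merge.

Every word $uz$ permutes $I$, and these permutations form a group $G$. Since $G$ is finite, the monotonicity of $\kappa$ makes it $G$-invariant on $I$. Using monotonicity for $u$ and then for $z$, we get
$$\kappa(p\cdot u,q\cdot u)=\kappa(p,q)\qquad\text{for all }p,q\in I\text{ and all words }u.\tag{5}$$
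Moreover,
$$\kappa(p\cdot wz,\ j\cdot z)\ge\omega_w(p,j)\qquad\text{for all }p\in I,\text{ states }j\text{ and words }w.\tag{6}$$
Indeed, $j\cdot z=q\cdot wz$ for some $q\in I$. Then $\kappa(p,q)\ge\omega_w(p,j)$, and (5) applies.

For an orbit $U$ of $G$ and $0<\theta\le1$, let $\Gamma(U,\theta)$ be the undirected graph on $I$ that joins $p\in U$ to $q\in I$ whenever $\kappa(p,q)\ge\theta$. Loops are allowed.

**Lemma 3.** *Fix $p\in U$. Define the level of a state $j$ as the least number of minor transitions on a path from $p$ to $j$, and let $h$ be the largest level.*

1. *If $\theta\le\alpha^h$ and $U$ lies in one component of $\Gamma(U,\theta)$, then $\Gamma(U,\theta)$ is connected.*
2. *$\Gamma(U,\alpha^{h+1})$ is connected.*
3. *$\Gamma(U,\alpha^{n-1})$ is connected.*

*Proof.* (1) By (6), every state $j\cdot z$ is adjacent to an element of $U$. These states exhaust $I$.

(2) Take a transition $(i,A,j)$ and a word $v$. Let $u$ label a path from $p$ to $i$ of weight at least $\alpha^h$. By (6), both $i\cdot Avz$ and $j\cdot vz$ are adjacent to $p\cdot uAvz$.

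Applying this at each step of a path shows that $i\cdot wz$ and $j\cdot z$ lie in the same component whenever $w(i,j)>0$. Now take $w$ with a positive column $j$. The states $i\cdot wz$ exhaust $I$, which proves the claim.

(3) A transition raises the level by at most one, so all the levels $0,\dots,h$ occur. The orbit $U$ lies in level $0$. If $h\le n-2$, use part 2. If $h=n-1$, then $U=\{p\}$ and part 1 applies. ∎

**Proposition 1.** *Every word $v$ extends to a word $P$ of length at most $|v|+n^2(n-1)^2+(n-1)\binom n2$ with the following property. If $\Gamma(U,\theta)$ is connected for every orbit $U$, then $\lambda(P)\le1-c\theta$, where $c>0$ depends only on $n$ and $|v|$.*

*Proof.* Start from $v$ and go through the ordered pairs $(p,q)$ of distinct states of $I$. If $y$ is the word built so far, append a word of length at most $n(n-1)$ attaining $\kappa(p\cdot y,q\cdot y)$. Finally, append $z$. By (5), the resulting word $P$ satisfies $\omega_P(p,q\cdot P)=\kappa(p,q)$ for all $p,q\in I$.

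Below, $c$ and $C$ denote positive constants that depend only on $n$ and $|v|$ and may change between occurrences. Put $Q=P^{n!}$. Its dominant action maps every state into $I$ and fixes $I$ pointwise. By (4), for all states $i$, all $p,q\in I$ and $1\le k\le n$,
$$Q(i,i\cdot Q)\ge c,\qquad Q(p,q)\ge c\,\kappa(p,q),\qquad Q^k(p,q)\le C\,\kappa(p,q).\tag{7}$$
Applying (6) to a positive-column word gives some $q\in I$ with $\kappa(p,q)>0$ for all $p\in I$. Hence $Q^2$ has a positive column. Let $\pi$ be the unique stationary distribution of $Q$.

*Claim: $\pi\ge c$ on some whole orbit $U$.*

Let $J$ be the complement of $I$, and put $H=Q_{JJ}$. The restriction of $\pi$ to $I$ has mass at least $c$. It is invariant under the stochastic matrix
$$R=Q_{II}+Q_{IJ}(\mathrm{Id}-H)^{-1}Q_{JI}.$$
The row sums of $H$ are at most $1-c$, so $|\det(\mathrm{Id}-H)|\ge c$. By the Cayley–Hamilton theorem, $(\mathrm{Id}-H)^{-1}\le C\sum_{k<|J|}H^k$ entrywise. Thus (7) gives $c\kappa\le R\le C\kappa$ on $I\times I$.

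By the Markov chain tree theorem [5, Chapter 6], $\pi_p$ is proportional to the sum, over spanning trees of $I$ directed towards $p$, of the products of the entries of $R$ on their edges. Replacing $R$ by $\kappa$ changes these sums by bounded factors and makes them $G$-invariant. So the orbit of a state of $I$ with largest mass proves the claim.

Now let $Qx=\mu x$, with $|\mu|=\lambda(Q)<1$ and $\max_i|x_i|=1$. Then $\pi x=0$. Define $\varepsilon>0$ by $1-|\mu|^2=\theta\varepsilon^2$. We show that $\varepsilon\ge c$.

By stationarity,
$$\sum_i\pi_iV_i(Q,x)=(1-|\mu|^2)\sum_i\pi_i|x_i|^2\le\theta\varepsilon^2 .$$
Hence $V_p(Q,x)\le C\theta\varepsilon^2$ for all $p\in U$. Since $Q(p,p)\ge c$, (7) shows that $x$ varies by at most $C\varepsilon$ along each edge of $\Gamma(U,\theta)$. Fix $p\in U$. Connectedness and the first formula for $V_p$ give
$$|x_q-x_p|\le C\varepsilon\quad(q\in I),\qquad |1-\mu|\,|x_p|\le C\varepsilon.\tag{8}$$

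Take $i$ with $|x_i|=1$. The eigenvector equation in row $i$, with (7), gives $1-|x_{i\cdot Q}|\le C(1-|\mu|)\le C\varepsilon^2$. We may assume that $\varepsilon$ is below a small constant. Then (8) yields first $|x_p|\ge1/2$ and next $|1-\mu|\le C\varepsilon$.

Put $\Delta=\max_i|x_i-x_p|$. Since $\pi x=0$, we have $|x_p|\le\Delta$, and so $\Delta\ge1/2$. On the other hand, for every $i$,
$$|x_i-x_p|\le|1-\mu|+\sum_jQ(i,j)|x_j-x_p|\le(1-c)\Delta+C\varepsilon .$$
Thus $\Delta\le C\varepsilon$, and $\varepsilon\ge c$. Finally,
$$1-\lambda(P)\ge\frac{1-\lambda(P)^{2\cdot n!}}{2\cdot n!}=\frac{\theta\varepsilon^2}{2\cdot n!}\ge c\theta.\qquad∎$$

*Proof of Theorem 3.* Let $\mathcal S$ be any SIA $\alpha$-set. Build a word $v$ by treating the states $i\notin K$ in turn. Row $i$ of the current product has an entry of at least $1/n$, say in column $j$. Append the label of a shortest path from $j$ to $K$.

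Then $|v|\le(n-1)^2$, and every walker reading $v$ ends in $K$ with probability at least $\alpha^{n-1}/n$. So, for any extension of $v$, the diagonal block outside $K$ has spectral radius at most $1-\alpha^{n-1}/n$.

If $|K|=1$, take $P=v$. Otherwise, extend $v$ by applying Proposition 1 and Lemma 3(3) to $\mathcal S_K$. The total length is at most $(n-1)^2(n^2+n/2+1)\le n^4$. The construction uses polynomially many matrix multiplications and path computations in graphs with at most $n^2$ vertices. ∎

## 5 The Leading Constant

The combination lock of Subsection 3.2 is asymptotically the slowest SIA set.

**Theorem 4.** *For every fixed $n\ge2$,*
$$\lim_{\alpha\to0}\ \alpha^{n-1}\operatorname{rel}(n,\alpha)=n-1 .$$

*Proof.* By Theorem 1, only the upper bound is needed. All asymptotic estimates below are for fixed $n$ and are uniform in $\mathcal S$.

For $n=2$, some matrix of $\mathcal S$ is not a permutation. It has a positive column, so $\operatorname{rel}(\mathcal S)\le1/\alpha$. Now let $n\ge3$. If $|K|=1$, the bound follows from (1). If $2\le|K|<n$, then (1) and Theorem 1 give $\operatorname{rel}(\mathcal S)=O(\alpha^{2-n})$.

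Assume therefore that $\mathcal S$ is irreducible. If every $\Gamma(U,\alpha^{n-2})$ is connected, Proposition 1 gives $\operatorname{rel}(\mathcal S)=O(\alpha^{2-n})$. Otherwise, fix an orbit $U$ for which this graph is disconnected, and define levels from some $p\in U$. By Lemma 3(2), $h\ge n-2$. Dominant transitions never raise the level.

Call a pair of states *cheap* if its two walkers can meet within $O(1)$ steps using at most $n-2$ minor transitions in total. A cheap pair has $t(i,j)=O(\alpha^{2-n})$. By (2), it suffices to show that all pairs but one are cheap and that the remaining pair has $t\le(n-1+o(1))\alpha^{1-n}$.

**Case 1: $h=n-1$.** Name the states $0,\dots,n-1$ by their levels. For each $i<n-1$ there is a transition from $i$ to $i+1$.

Consider two walkers. As long as some dominant transition lowers the higher one, apply that matrix and let both follow dominant transitions. Either they meet, or the higher one ends at a state fixed by all dominant actions. In the latter case, raise the lower one to that state. This shows that every pair except $\{0,n-1\}$ is cheap.

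Let $\beta$ be the largest probability of a transition from $n-1$ to another state. If $\beta\ge\sqrt\alpha$, using that transition first gives $t(0,n-1)=O(\alpha^{3/2-n})$. Otherwise, raise the walker from $0$ while the other stays at $n-1$. This gives
$$t(0,n-1)\le(n-1)\alpha^{1-n}(1-n\sqrt\alpha)^{1-n}.$$

**Case 2: $h=n-2$.** By Lemma 3(1), $U$ meets at least two components. As there are $n-1$ nonempty levels, level $0$ is exactly $U=\{p,p'\}$. The other levels are single states, which we name $1,\dots,n-2$. Also $\kappa(p,p')<\alpha^{n-2}$.

The dominant action of each matrix $A$ permutes $U$. Put $\chi(A)=-1$ if it swaps $p$ and $p'$, and $\chi(A)=1$ otherwise. Since $U$ is an orbit, some matrix $B$ has $\chi(B)=-1$.

*Claim: the dominant action of $B$ lowers every state outside $U$.* Otherwise $j\cdot B=j$ for such a state $j$. Let $u$ label a path from $p$ to $j$ of weight at least $\alpha^{n-2}$. Applying (6) to $u$ and to $uB$ makes $j\cdot z$ adjacent to both $p$ and $p'$, a contradiction.

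Thus $B^{n-2}$ maps every state into $U$, and so $I=U$. Give the states signs by $\sigma(p)=1$, $\sigma(p')=-1$ and $\sigma(j)=\sigma(j\cdot B^{2n})$. Call a transition $(i,A,j)$ *even* if $\sigma(j)=\chi(A)\sigma(i)$, and *odd* otherwise.

Suppose that a path labelled $w$ from $p$ to $j$ contains exactly one odd transition. Then $j\cdot B^{2n}=p'\cdot wB^{2n}$, so
$$\text{the weight of this path is at most }\kappa(p,p')<\alpha^{n-2}.\tag{9}$$
By considering prefixes, a path from $p$ of weight at least $\alpha^{n-2}$ contains no odd transition. Hence every odd transition is minor and starts at the state $n-2$. An odd transition exists, since otherwise rows $p$ and $p'$ would have disjoint supports in every product.

An *attempt* is a path that starts in $U$, climbs through $1,\dots,n-2$, and then takes an odd transition. Fix one, and let $a$ be its label, so that $|a|=n-1$.

Two states of equal sign are merged by the dominant action of $B^{n-2}$. If two walkers have different signs and one is outside $U$, let it follow the rest of the attempt while the other follows dominant transitions. This equalizes their signs using at most $n-2$ minor transitions. Thus every pair except $U$ is cheap.

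Let $\beta$ be the largest probability of a transition that is odd or raises the level. Some attempt uses this transition, and prefixing $B$ if necessary makes it start at $p$. By (9), $\kappa(p,p')\ge\beta\alpha^{n-2}$. If $\beta\ge\sqrt\alpha$, Proposition 1 and $I=U$ give $\operatorname{rel}(\mathcal S)=O(\alpha^{3/2-n})$.

So assume $\beta<\sqrt\alpha$. Put $N=\lceil\alpha^{-1/4}\rceil$ and let walkers from $p$ and $p'$ read $a^NB^{n-2}$. Let $E_k$ be the event that one walker follows the fixed attempt during the $k$th copy of $a$, and that no other odd or level-raising transition occurs.

Until the first such transition, the walkers occupy both states of $U$. One of them is therefore in position to start the attempt. The events $E_1,\dots,E_N$ are disjoint, and
$$\Pr(E_k)\ge\alpha^{n-1}(1-n\sqrt\alpha)^{2(N+1)(n-1)}=(1-o(1))\alpha^{n-1}.$$

On $E_k$, the walkers have equal signs after the attempt. During the final $B^{n-2}$, each step changes the sign without raising the level, so a walker outside $U$ strictly descends. Both walkers therefore finish at the same state of $U$. Hence
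$$t(p,p')\le\frac{(N+1)(n-1)}{(1-o(1))N\alpha^{n-1}}=(n-1+o(1))\alpha^{1-n}.\qquad∎$$

## Conclusion

We have determined the worst-case relaxation time of SIA sets under optimal switching, up to a polynomial factor for all $\alpha\le1/2$ and asymptotically for fixed $n$ as $\alpha\to0$. The exponent $n-1$ does not depend on the Černý conjecture. A product of polynomial length attains it, although the shortest products may not.

Two questions remain open. First, the factor $n^{14}$ has not been optimized, and we do not know whether $\operatorname{rel}(n,\alpha)=O(n\alpha^{1-n})$ uniformly in $n$ and $\alpha$. Second, Theorem 1 loses only a polynomial factor but may use a long product, while Theorem 3 uses a short product but has a poor constant. We do not know whether a product of polynomial length can always achieve a spectral gap of at least $\alpha^{n-1}/\mathrm{poly}(n)$.
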